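# On the equilibria that Krause's model can reach from regular initial opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Krause's opinion dynamics model with a continuum of agents, started from a regular distribution, that is, one whose density is bounded above and below by positive constants on an interval. Blondel, Hendrickx and Tsitsiklis showed that if the limit has clusters more than 2 apart, then consecutive clusters of weights $w\le w'$ are separated by at least $1+w/w'$. We ask whether anything else constrains the limit, and prove a converse. Every equilibrium that has clusters more than 2 apart, satisfies their inequalities strictly, and avoids an explicit set of resonances of measure zero, is the limit of a regular initial distribution. The positions and weights of the clusters are attained exactly. In particular, their lower bound is sharp for every ratio of weights, and there is no upper bound: a connected population can converge to two clusters that are arbitrarily far apart, with no cluster, however light, between them.

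## I. Introduction

In bounded confidence models of opinion formation, an agent is influenced only by opinions close to its own. In the model of Krause [1], [2], all agents simultaneously replace their opinions by the average of those at distance less than 1; see [3] for a survey. The population typically breaks into clusters, and much of the work on the model concerns the distances between them. For uniformly spread initial opinions these distances are observed to be a little above 2 [4].

To study large populations, Blondel, Hendrickx and Tsitsiklis [4], [5] introduced a version with a continuum of agents $\alpha\in[0,1]$:

$$
x_{t+1}(\alpha)=\frac{\int_{\{\beta:\,|x_t(\alpha)-x_t(\beta)|<1\}}x_t(\beta)\,d\beta}{\int_{\{\beta:\,|x_t(\alpha)-x_t(\beta)|<1\}}d\beta}. \tag{1}
$$

They call an opinion function *regular* if its distribution is supported on an interval and has a density bounded above and below there by positive constants. Suppose that a regular function converges to clusters $a_1<\dots<a_k$ with weights $w_1,\dots,w_k$, and that $a_k-a_1>2$. They prove that

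$$
a_{i+1}-a_i\ \ge\ 1+\frac{\min(w_i,w_{i+1})}{\max(w_i,w_{i+1})},\qquad i=1,\dots,k-1. \tag{2}
$$

Little is known about which equilibria do occur as limits. Even the existence of a regular function that avoids consensus was open until Wedin and Hegarty [6] constructed one. Their example is symmetric, with two heavy clusters and a much lighter one about $3/2$ from each, and they indicate an extension to any odd number of clusters. In the other direction, Wedin [7] gave computer-assisted proofs of consensus for uniform distributions on intervals of length at most $5.2$ or close to $6$.

One might expect further constraints besides (2), and in particular an upper bound on the inter-cluster distances. The set of opinions remains connected at all times, so there are always agents between two clusters that are forming. If these clusters are far apart, the agents in the middle see neither of them, and should apparently form a cluster of their own. Wedin and Hegarty expected this to happen for the two-group profiles they first tried [6, Section 3], and light intermediate clusters are a familiar feature of the related Deffuant–Weisbuch model [8].

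We show that there is no such constraint. Among equilibria with $a_k-a_1>2$, and outside a set of measure zero that we describe explicitly, condition (2) is necessary *and sufficient* for being the limit of a regular function. A wide gap can be emptied by a chain of ever lighter groups, each following the one ahead of it, with a new group formed at the rear at every time step.

Our proof uses an observation from [6]: only agents at a distance close to 1 from a group land between two groups, so that the mass between groups shrinks as the groups contract. The chain resembles the traveling configuration of countably many agents in [5, Section II-A]. The main difficulty is to keep it supplied forever from a density that is bounded above and below. We do so by letting the initial density at an agent depend on that agent's own future, and resolving the circularity with a fixed point theorem.

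We state the results in Section II and construct the initial opinions in Section III. We describe their evolution in Section IV and close with open questions in Section V. The main induction is carried out in the Appendix.

## II. The continuous-agent model and its limits

### A. Basic properties

Let $\mu$ be a finite measure with density $f$. We say that $x$ *sees* the interval $(x-1,x+1)$, and we set

$$
N(x)=\mu\big((x-1,x+1)\big),\qquad u(x)=\frac1{N(x)}\int_{x-1}^{x+1}z\,d\mu(z).
$$

If $\mu_t$ is the distribution of $x_t$ and $u_t$ is the associated map, then (1) reads $x_{t+1}=u_t\circ x_t$, and $\mu_{t+1}$ is the image of $\mu_t$ under $u_t$. This makes sense for any total mass. We call $\mu$ regular if its support is an interval on which $0<f_{\min}\le f\le f_{\max}$.

The first lemma is known [5, Proposition 3], [6, Lemma 2.5]. We include a proof because we need uniform constants.

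**Lemma 1.** *Let $\mu$ be regular, with support of length greater than 2. Then $u$ maps the support into itself and is increasing and bi-Lipschitz there, with constants depending only on $f_{\min}$ and $f_{\max}$. Almost everywhere,*

$$
u'(x)=\frac{(x+1-u(x))\,f(x+1)+(u(x)-x+1)\,f(x-1)}{N(x)}. \tag{3}
$$

*The image of $\mu$ is regular, with density $f^+(u(x))=f(x)/u'(x)$.*

*Proof.* The numerator and denominator of $u$ are Lipschitz, and $f_{\min}\le N\le2f_{\max}$ on the support. Differentiation gives (3). The point $x$ sees a mass of at least $f_{\min}/2$ at distance at least $1/2$ from $x+1$. Hence $x+1-u\ge f_{\min}/(8f_{\max})$, and the same bound holds for $u-x+1$. Since at least one of $x\pm1$ is in the support, $f_{\min}^2/(16f_{\max}^2)\le u'\le2f_{\max}/f_{\min}$. ∎

**Lemma 2.** *In the setting of Lemma 1, let $J$ be an interval in the support on which $x+1-u\ge\varepsilon$ and $u-x+1\ge\varepsilon$. Suppose that on each of $J+1$ and $J-1$, either $f=0$ or $\log f$ is $\ell$-Lipschitz. Then $\log u'$ is Lipschitz on $J$, and*

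$$
|(\log u')'|\le\ell+2(1+u')/\varepsilon .
$$

*Proof.* Each nonzero term in the numerator of (3) is positive and has a logarithmic derivative of absolute value at most $\ell+(1+u')/\varepsilon$. The same bound therefore holds for their sum. Moreover, $|N'|/N\le(f(x+1)+f(x-1))/N\le u'/\varepsilon$ by (3). ∎

### B. Attainable equilibria

An *equilibrium* consists of clusters $a_1<\dots<a_k$, at least 1 apart, with positive weights $w_i$ that sum to 1. Its *span* is $a_k-a_1$. It is *attainable* if, for some regular $x_0$, the sequence $x_t$ converges in measure to a function that takes each value $a_i$ on a set of measure $w_i$. The range of $x_t$ never grows, so it is always at least the span of the limit. Theorem 7 of [5] therefore gives the following.

**Theorem 1** (Blondel, Hendrickx and Tsitsiklis). *Every attainable equilibrium of span greater than 2 satisfies (2).*

A *gap* is an interval $(a_i,a_{i+1})$. It is *short* if its length is less than 2 and *long* if its length is greater than 2. Its *barycenter* is

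$$
c_i=\frac{w_ia_i+w_{i+1}a_{i+1}}{w_i+w_{i+1}}.
$$

We call an equilibrium *resonant* if either of the following holds:

- some gap has length exactly 2 or 3;
- two adjacent gaps $(a_{i-1},a_i)$ and $(a_i,a_{i+1})$ are both short, and $c_i-a_{i-1}=2$ or $a_{i+1}-c_{i-1}=2$.

Our main result is a converse to Theorem 1.

**Theorem 2.** *Every nonresonant equilibrium of span greater than 2 that satisfies all the inequalities (2) strictly is attainable. More precisely, for every $\delta>0$ there is a nondecreasing regular $x_0$ such that, for all $i$ and all $t\ge0$,*

$$
\mu_t\big([a_i-\delta2^{-t},\,a_i+\delta2^{-t}]\big)\ \ge\ w_i-\delta2^{-t}. \tag{4}
$$

**Corollary 1.** *Fix $k\ge2$ and consider the equilibria with $k$ clusters and span greater than 2. The attainable ones form a dense subset, of full Lebesgue measure, of those that satisfy (2).*

*Proof.* They form a subset by Theorem 1. If (2) holds and we multiply all the $a_i$ by a factor greater than 1, the inequalities become strict. Each of the finitely many resonance equations holds for at most one factor. Theorem 2 applies for every other factor, which gives both claims. ∎

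**Corollary 2.** *Every equilibrium with $k\ge2$ whose gaps all have lengths in $(2,3)\cup(3,\infty)$ is attainable, whatever its weights. In particular, there is no upper bound on the distance between consecutive clusters in the limit of a regular function.*

## III. Construction of the initial opinions

We fix an equilibrium as in Theorem 2, and first explain the idea for a long gap $(a,b)$.

We place narrow groups of agents at points $s_1<s_2<\dots$ of the gap, each much lighter than the next. Each group sees the next one and jumps to its position, and the last group joins the cluster at $b$. Meanwhile, the sparse agents in $(a+1,s_2-1)$ see only the group at $s_1$. They jump there and form a new, lighter group. The picture thus repeats with smaller masses.

For this to continue, each new group must be much heavier than the agents left behind, who come from very small neighborhoods of $a+1$ and $s_2-1$. We therefore need the density to remain smooth near those points. By (3), that density depends on how the agents are distributed at the outer edges of the groups. We control these edges by giving extra weight to the agents that will form them.

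### A. Sites and cells

The $a_i$ are the *main sites*. In a short gap $(a,b)$ we add one more site, its barycenter $c$. The strict form of (2) says that $c$ is more than 1 away from $a$ or from $b$, so that

$$
c\notin[b-1,a+1]. \tag{5}
$$

In a long gap $(a,b)$ we choose $n\ge2$ and $a=s_0<s_1<\dots<s_n=b$ with

$$
s_1<a+2<s_2,\qquad s_{j+1}-s_j<1\ \ (1\le j<n),\qquad s_{j+2}-s_j>1\ \ (1\le j<n-1). \tag{6}
$$

For example, take $s_1\in(a+\frac32,a+2)$ with $b-s_1$ not an integer, and divide $[s_1,b]$ into $\lceil b-s_1\rceil$ equal parts. The sites $s_1,\dots,s_{n-1}$ are the *relays*. Since (6) is an open condition, we can arrange that no relay is at an integer distance from any other site. We omit the dependence on the gap from the notation.

A *cell* is an interval between consecutive sites. We give each cell an anchor, a threshold and a counterweight.

| Cell | Anchor $h$ | Threshold $\theta$ | Counterweight $q$ |
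|---|---|---|---|
| $(s_0,s_1)$, called cell 0 | $a$ | $a+1$ | $s_1$ |
| $(s_j,s_{j+1})$, called cell $j$, for $j\ge1$ | $s_{j+1}$ | $s_{j+1}-1$ | $s_j$ |
| $(a,c)$ | $b$ | $b-1$ | $a$ |
| $(c,b)$ | $a$ | $a+1$ | $b$ |

The agents that land in a cell will come from near its threshold, where they see part of the group at the anchor and all of the group at the counterweight.

The thresholds occur in the same order as their cells. In a long gap, the thresholds of cells 0 and 1 lie in cell 0, and that of cell $j\ge2$ lies in cell $j-1$. In a short gap, both thresholds lie in the same cell, by (5). We call the threshold $a+1$ of a long gap its *source*.

In each long gap we also choose three *marks*

$$
y^-\in(a,a+1),\qquad y^0\in(a+1,s_2-1),\qquad y^+\in(s_2-1,s_1),
$$

so that no mark is at an integer distance from a site or from another mark.

We will need the density to be smooth near the following *test points*:

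1. the points $h\pm1$ for every anchor $h$, except $a+1$ when $a$ is the left end of a long gap;
2. the point $2\theta-h$ for every cell;
3. the points $y\pm1$ for every mark $y$.

**Lemma 3.** *No test point is a site, a source or a mark.*

*Proof.* Our choice of the relays and marks excludes every coincidence that involves one of them. It remains to compare the test points arising from main sites with the main sites, the barycenters of short gaps, and the sources.

The points $a_i\pm1$ are not sites, by (2) and (5). The point $a_i-1$ is not a source, because long gaps are longer than 2. For a long gap $(a,b)$, we have $a+2\in(s_1,s_2)$, while $b-2$ lies in the gap and differs from $a+1$ because $b-a\ne3$.

For a short gap $(a,b)$, we have $a+2\in(b,b+1)$ and $b-2\in(a-1,a)$. These intervals contain no main site and no source. By nonresonance, neither point is the barycenter of a short gap. ∎

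Choose $\varepsilon\in(0,1/10)$ so that any two distinct points among the sites, sources, marks and test points are more than $6\varepsilon$ apart. For a cell $C=(p,p')$, let $Z_C=[p+2\varepsilon,p'-2\varepsilon]$, and let $Z=\bigcup_CZ_C$. Let $\bar n\ge2$ be an upper bound on $n$ over the long gaps, and set

$$
\lambda=\frac2\varepsilon+2,\qquad R=4\lambda e^{3\lambda},\qquad \bar R=R+\bar n,\qquad Q=\frac{6\bar Re^{\bar R}}{\varepsilon^2},
$$

$$
K=e^{2\lambda}Q,\qquad \eta=\frac{\varepsilon}{4\bar n},\qquad \kappa=\frac{\varepsilon}{10}\min_iw_i .
$$

Note that $Q\ge3/(\eta\varepsilon)$, $Q>4/\varepsilon$ and $K^{-2}<\varepsilon$.

Let $Y^-,Y^0,Y^+$ be the intervals of length $\varepsilon$ centered at the marks. Let $V$ be the union of the intervals of length $K^{-2}$ centered at the sources. Define

$$
\psi=K\ \text{ on each }Y^0,\qquad \psi=K^2\ \text{ on each }Y^\pm,\qquad \psi=1\ \text{ elsewhere.}
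$$

The $3\varepsilon$-neighborhood of a test point either misses $[a_1-\varepsilon,a_k+\varepsilon]$, or lies in $Z\setminus V$ and has $\psi=1$ throughout.

### B. A family of initial distributions

We choose $\tau_0\in(0,\delta)$ last, as small as needed, and put $\tau_t=\tau_02^{-t}$ for every integer $t$. Constants implied by $O(\cdot)$ depend only on the equilibrium and on the choices made in Section III-A. In each long gap, define

$$
m_{1-n}=\tau_0^5,\qquad m_s=\tau_s^3\,m_{s-1}\quad(1-n<s<0). \tag{7}
$$

At time $t$, each site $p$ will carry a closed interval $B_p$, its *block*. Its radius is

- $\tau_t^4$ for a main site,
- $\tau_t$ for a first relay $s_1$,
- $\tau_t^2$ for every other site.

Take parameters $z_i\in[a_i-\tau_0,a_i+\tau_0]$ and $v_i\in[w_i-\tau_0,w_i+\tau_0]$. At time 0, the block of $a_i$ has midpoint $z_i$, and every other block has its site as midpoint. Let $\nu$ be the measure that is uniform on each block, with mass $v_i$ for $a_i$, mass $m_{-j}$ for a relay $s_j$, and mass $\tau_0^5$ for a barycenter. Between consecutive blocks, $\nu$ has a constant density $\rho>0$. We take $\rho$ so small that $2K^2\rho$ is less than $\tau_0^6$ and less than $\tau_0^3m_{-1}$ for every long gap.

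Our initial distribution is

$$
\mu_0=\varphi\,\nu,\qquad\text{where }1\le\varphi\le K^2\text{ on }Z\text{ and }\varphi=1\text{ off }Z.
$$

Let $\mathcal P$ be the set of all triples $(z,v,\varphi)$, with the weak topology of $L^2(Z)$ on $\varphi$. It is convex, compact and metrizable. The measures $\mu_0$ are regular, uniformly over $\mathcal P$.

For some parameters the support might eventually become shorter than 2, and regularity would be lost. We therefore modify the dynamics temporarily. Write $a_k-a_1=2+3\sigma$. Let $\chi$ be a continuous function with values in $[0,1]$, equal to 0 on $[0,2+\sigma]$ and to 1 on $[2+2\sigma,\infty)$. We replace $u_t$ by $\chi_tu_t+(1-\chi_t)\,\mathrm{id}$, where $\chi_t$ is the value of $\chi$ at the length of the support of $\mu_t$.

Let $X_t(\xi)$ be the resulting position at time $t$ of the agent that starts at $\xi$. We extend $X_t$ continuously by constants outside the support of $\mu_0$.

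**Lemma 4.** *For each $t$, the measure $\mu_t$ is regular, and $X_t$ is increasing and bi-Lipschitz on the support of $\mu_0$. If the parameters converge in $\mathcal P$, then $X_t$ converges uniformly and $\mu_t$ converges weakly.*

*Proof.* The first statement follows from Lemma 1 by induction, with constants that are uniform over $\mathcal P$ for each $t$. The second holds at $t=0$. Suppose it holds at $t$. Then the endpoints of the supports converge, and so does $\chi_t$. The numerator and denominator of $u_t$ converge pointwise and are uniformly Lipschitz, so they converge uniformly. The denominator is bounded below near the support. Hence $X_{t+1}$ converges uniformly, and the image $\mu_{t+1}$ of $\mu_0$ converges weakly. ∎

### C. A self-consistent density

Let $T(\xi)=\inf\{t\ge0:X_t(\xi)\notin V\}$. We want the weight of an agent to be the value of $\psi$ at its first position outside $V$. We also want to correct the small drift of the clusters. For a finite horizon $H$, define

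$$
\begin{aligned}
\hat\varphi(\xi)&=\begin{cases}\psi\big(X_{T(\xi)}(\xi)\big)&\text{if }T(\xi)\le H,\\ 1&\text{otherwise,}\end{cases}\\[2pt]
\hat z_i&=\Pi\big(z_i+a_i-X_H(z_i)\big),\\
\hat v_i&=\Pi\big(v_i+w_i-\mu_H([a_i-\varepsilon,a_i+\varepsilon])\big),
\end{aligned} \tag{8}
$$

where $\Pi$ denotes projection onto the interval allowed for the parameter concerned.

**Lemma 5.** *For every $H$, the map (8) has a fixed point in $\mathcal P$.*

*Proof.* The map sends $\mathcal P$ into itself, and $\hat z,\hat v$ are continuous by Lemma 4. For given parameters, only finitely many $\xi\in Z$ visit an endpoint of $V$, $Y^0$ or $Y^\pm$ by time $H$. At every other $\xi$, the value $\hat\varphi(\xi)$ is unchanged by small changes of the parameters. Thus $\hat\varphi$ is continuous by dominated convergence. The Schauder–Tychonoff theorem [9] states that a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point, and gives the result. ∎

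## IV. Convergence to the prescribed equilibrium

### A. Properties preserved by the dynamics

Fix $H$ and a fixed point of (8). We take $\hat\varphi$ as the representative of $\varphi$. Let $f_t$ be the density of $\mu_t$, and let $g_t$ be the density of the image of $\nu$ under $X_t$. Then

$$
f_t(X_t(\xi))=\varphi(\xi)\,g_t(X_t(\xi)),\qquad g_t\le f_t\le K^2g_t .
$$

We define the blocks recursively. The midpoint of $B_p$ at time $t+1$ is the center of mass of $\mu_t$ on $B_p$. For the barycenter of a short gap $(a,b)$, we use the center of mass on $B_a\cup B_b$ instead.

The *mass of a cell* is the mass between the blocks of its two endpoints. In a long gap, $D_j$ denotes the mass of cell $j$, and $M_j$ that of the block of $s_j$. We continue the sequence (7) by setting

$$
m_t=\mu_t(Y^0),\qquad t\ge0.
$$

Finally, as is usual in one-dimensional dynamics, we measure smoothness by a scale-invariant *distortion*. For an interval $\Lambda$, let $\Delta(\Lambda)$ be $|\Lambda|$ times the Lipschitz constant of $\log f_t$ on $\Lambda$.

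The following proposition is proved in the Appendix.

**Proposition 1.** *If $\tau_0$ is small enough, independently of $H$, then $\chi_t=1$ and the following hold for $0\le t\le H$.*

**(a)** *The endpoints of the support of $\mu_t$ lie in the first and last blocks. If $t\ge1$, then $u_{t-1}$ maps the previous block of each main site into its current block, whose mass is larger by at most $\tau_{t-1}^4$.*

**(b)** *In a short gap, the block of the barycenter has mass at most $\tau_t^5$, and each cell has mass at most $\tau_t^6$. In a long gap,*

$$
m_{t-j}\le M_j\le(1+j\eta)\,m_{t-j}\quad(1\le j<n),
$$

$$
D_0\le\tau_t^3m_{t-1},\qquad D_1\le\tau_t^{3/2}m_{t-1},\qquad D_j\le\tau_t^3m_{t-j}\quad(2\le j<n).
$$

**(c)** *For each cell of a long gap, with anchor $h$ and counterweight $s_j$, there is an interval $\Lambda\subseteq B_h$ with $\mu_t(\Lambda)\ge Qm_{t-j}$ and $\Delta(\Lambda)\le R+j$. The part of $B_h$ between $\Lambda$ and $s_j$ has mass at most $j\eta\,m_{t-j}$.*

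**(d)** *The block of $a_i$ contains an interval $\Lambda$ of mass $v_i-2\kappa$ with $\Delta(\Lambda)\le\tau_0-\tau_t$. The block has mass at least $\kappa$ on each side of $\Lambda$.*

**(e)** *The function $\log g_t$ is $\lambda$-Lipschitz on every $Z_C$. If $X_t(\xi)\in Z\setminus V$, then $\varphi(\xi)=\psi(X_t(\xi))$. If $X_t(\xi)\in V$, then $T(\xi)>t$.*

We call the interval in (c) the *layer* of the cell, and the interval in (d) the *core* of the main block.

Suppose that (a) and (b) hold up to time $t$. Since $m_s\le D_0$ at each time $s\ge0$, we obtain from (b) and (7) that

$$
m_s\le\tau_s^3\,m_{s-1}\quad(1-n<s\le t),\qquad m_{t+1-n}\le\tau_t^5 . \tag{9}
$$

Consequently,

$$
\text{the mass outside the main blocks is }O(\tau_t^5). \tag{10}
$$

The midpoint of the block of a main site or relay moves by at most its radius at each step, and the radii are summable. The mass of each main block is $v_i+O(\tau_0^4)$. It follows that every block, including those of the barycenters, lies within $O(\tau_0)$ of its site.

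### B. Proof of Theorem 2

Fix $H$ and a fixed point of (8). By Proposition 1(a) and (10),

$$
X_H(z_i)=z_i+O(\tau_0^4),\qquad \mu_H([a_i-\varepsilon,a_i+\varepsilon])=v_i+O(\tau_0^4).
$$

The projections in (8) therefore have no effect, and the fixed point equations become

$$
X_H(z_i)=a_i,\qquad \mu_H([a_i-\varepsilon,a_i+\varepsilon])=w_i .
$$

Thus at time $H$ the block of $a_i$ contains $a_i$ and has mass $w_i+O(\tau_H^5)$. In particular, the total mass is $1+O(\tau_H^5)$. Summing the changes between times $t$ and $H$, we find that at time $t$ this block lies within $O(\tau_t^4)$ of $a_i$ and has mass $w_i+O(\tau_t^4)$. For small $\tau_0$, this gives (4) for all $t\le H$.

Now let $H\to\infty$ along a subsequence on which the fixed points converge in $\mathcal P$. The limit defines a regular probability measure $\mu_0$. By Lemma 4, its trajectory has $\chi_t=1$ and satisfies (4) for every $t$. It is therefore a trajectory of the unmodified model.

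Let $x_0$ be the quantile function of $\mu_0$. It is regular, and $x_t=X_t\circ x_0$ is the quantile function of $\mu_t$. By (4), $x_t$ converges in measure to the nondecreasing step function that takes each value $a_i$ on an interval of length $w_i$. ∎

## V. Conclusions and open questions

We have determined, up to a set of measure zero, which equilibria of span greater than 2 are limits of regular opinion functions. They are those satisfying the inequality of Blondel, Hendrickx and Tsitsiklis. Regularity alone therefore cannot explain why the distances seen in simulations stay close to 2 instead of being much larger. An explanation must use more about the initial distribution.

Our theorem does not cover equality in (2), equilibria of span at most 2, or resonant equilibria. A gap of length 2 lies on the border between our two constructions, and the other resonances are excluded only for the sake of Lemma 3. We know of no reason why resonant equilibria should be unattainable.

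The densities we construct are very uneven, and we do not claim that they are continuous. It would be interesting to know whether arbitrarily wide gaps can arise from continuous positive densities, and whether the gaps are bounded in terms of the ratio $f_{\max}/f_{\min}$.

## Appendix: Proof of Proposition 1

At $t=0$, (a) and (b) hold by construction. For (c), take the whole block of the anchor as the layer. For (d), remove a mass $\kappa$ from each end of the block. Property (e) holds because $g_0=\rho$ on $Z$ and $T=0$ exactly off $V$.

Assume that (a)–(e) hold up to a time $t<H$. The blocks are within $O(\tau_0)$ of their sites, so $\chi_t=1$ by (a). The same reasoning will give $\chi_H=1$ at the end of the induction. We write $\tau,\mu,f,g,u$ for $\tau_t,\mu_t,f_t,g_t,u_t$, and use a superscript $+$ for blocks, masses, densities and distortions at time $t+1$. Each smallness requirement on $\tau_0$ below is independent of $t$ and $H$.

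### A. Motion of the blocks

For a cell $C$ with anchor $h$ and threshold $\theta$, define its *window* by

$$
W_C=B_h+(\theta-h).
$$

The windows are disjoint, lie in $Z$, and occur in the same order as the cells. The window at a source lies in $V$. Removing the windows from the support leaves one interval for each site, which we call its *basin*. Each main block lies in its own basin. By (6), the block of a relay $s_j$ lies in the basin of $s_{j+1}$.

By (6), (b), (9) and (10), the points of each basin see the following.

- *Main site $p$.* They see all of $B_p$ and no other main block. The remaining mass seen is $O(\tau^5)$.
- *Barycenter of $(a,b)$.* They see all of $B_a\cup B_b$, and a remaining mass $O(\tau^5)$.
- *Relay $s_1$.* They see all of its block, and a remaining mass of at most $D_0+D_1=O(\tau^{3/2})M_1$.
- *Relay $s_j$ with $j\ge2$.* They see all of its block, and nothing of the blocks of $s_0$ and $s_{j+1}$. The remaining mass seen is at most $D_j+O(m_{t-j+1})=O(\tau^3)M_j$.

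The distance from $u(x)$ to the new midpoint is thus $O(\tau^5)$, $O(\tau^5)$, $O(\tau^{3/2})$ and $O(\tau^3)$, respectively. In each case this is less than the new radius. So $u$ maps the basin of $p$ into $B_p^+$. Since $u$ is increasing, we obtain two facts.

**(F1)** An agent that lands between the new blocks bounding a cell $C$ comes from $W_C$.

**(F2)** An agent that lands in $B_p^+$ comes from the basin of $p$ or from an adjacent window.

Together with (10), this proves (a) at time $t+1$.

### B. Masses

Consider cell 0 of a long gap, and let $\gamma$ be the minimum of $g$ on its interval $Z_C$. This interval has length less than 2, so $g\le e^{2\lambda}\gamma$ there. By (e),

$$
K\varepsilon\gamma\le m_t\le K\varepsilon\gamma e^{2\lambda},\qquad \mu(Y^\pm)\ge K^2\varepsilon\gamma\ge Qm_t . \tag{11}
$$

Let $E$ be the set of points between $Y^-$ and $Y^+$ that are not in $Y^0$. We have $f=g$ on $E\setminus V$ and $|E\cap V|=K^{-2}$. Hence

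$$
\mu(E)\le3e^{2\lambda}\gamma\le\frac{3m_t}{Q\varepsilon}\le\eta\,m_t . \tag{12}
$$

The basin of $s_1$ contains $Y^0$. This basin and its two adjacent windows lie in $Y^0\cup E$. By (F2), $m_t\le M_1^+\le(1+\eta)m_t$.

For $2\le j<n$, (F2) gives

$$
M_{j-1}\le M_j^+\le M_{j-1}+D_{j-2}+D_{j-1}\le M_{j-1}+2\tau^{3/2}m_{t+1-j},
$$

which yields the required bounds on $M_j^+$.

We bound the masses of the cells using (F1). The windows of cells 0 and 1 lie in cell 0, where $f=O(m_t)$ on $Z_C$ by (11). Their lengths are at most $2\tau^4$ and $2\tau^2$, so

$$
D_0^+=O(\tau^4)\,m_t,\qquad D_1^+=O(\tau^2)\,m_t .
$$

Every other window $W$ lies in some $Z_{C'}$ on which $f=g$. By (e), its mass is $O(|W|)$ times the mass of $C'$. For $j\ge2$ this gives

$$
D_j^+=O(\tau^2)\,D_{j-1}=O(\tau^{7/2})\,m_{t+1-j}.
$$

In a short gap it gives new cell masses $O(\tau^{10})$. Finally, the basin of a barycenter and its adjacent windows lie in a single cell, so its new block has mass at most $\tau^6$.

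Each of these bounds has a higher power of $\tau$ than (b) requires. This proves (b) at time $t+1$.

### C. Layers and cores

We define the new layers and cores as images under $u$ of the following intervals $\Lambda$:

- $Y^-$, for cell 0;
- $Y^+$, for cell 1;
- the current layer of cell $j-1$, for cell $j\ge2$;
- the current core, for a main block.

These intervals lie in the basins of $s_0$, $s_2$, $s_{j+1}$ and the main site, respectively. Their images therefore lie in the correct blocks.

*Mass conditions.* The lower bounds in (c) follow from (11) and from (c) at time $t$. Consider the agents of the new block that lie between the new layer and the counterweight. For cells 0 and 1 they come from $E$, by (F2), and (12) applies. For cell $j\ge2$ they come from cell $j-1$ or from the part of $B_{s_j}$ to the left of the old layer. Their mass is at most

$$
D_{j-1}+(j-1)\eta\,m_{t+1-j}\le j\eta\,m_{t+1-j}.
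$$

The mass conditions in (d) persist because $u$ is increasing and maps each main block into the new one.

*Distortion.* We first check that on each of $\Lambda\pm1$, either $f=0$, or $f=g$ and the interval lies in $Z$. This follows from (e) whenever the interval is within $\varepsilon$ of a test point.

The only other case is $\Lambda+1$ for the core at the left end $a$ of a long gap. This interval lies in $V$. An agent $\xi$ located at $x\in\Lambda+1$ sees a mass of at least $\kappa$ in $B_a$, and sees no other main block. By (10), $u(x)=a+O(\tau_0)$. By (e), $T(\xi)=t+1$, so (8) gives $\varphi(\xi)=\psi(u(x))=1$. Hence $f=g$ there as well.

Next let $x\in\Lambda$, and suppose that $f(x\pm1)\neq0$. By (e) and $f\ge g$, this value is at most a constant times the mass of the interval of length $\varepsilon$ that ends at $x\pm1$ and is seen by $x$. That interval meets no block, so its mass is $O(\tau^{3/2})N(x)$ by part A. It follows from (3) that $u'\le1$ on $\Lambda$.

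The point $u(x)$ is within $O(\tau_0)$ of a site, whereas $x\pm1$ are more than $5\varepsilon$ from every site. Lemma 2 therefore applies, and gives $|(\log u')'|\le\lambda+4/\varepsilon\le3\lambda$ on $\Lambda$. In particular, $|u(\Lambda)|\le|\Lambda|\,u'(x)\,e^{3\lambda|\Lambda|}$ for every $x\in\Lambda$. Since $f^+\circ u=f/u'$, we conclude that

$$
\Delta^+(u(\Lambda))\le\big(\Delta(\Lambda)+3\lambda|\Lambda|\big)\,e^{3\lambda|\Lambda|}. \tag{13}
$$

For $\Lambda=Y^\pm$ we have $f=K^2g$ and $|\Lambda|\le1$, so (13) is at most $R$. For an old layer, $|\Lambda|\le2\tau^2$, so the distortion increases by $O(\tau^2)\le1$. For a core, it increases by $O(\tau^4)\le\tau_t-\tau_{t+1}$. This proves (c) and (d) at time $t+1$.

### D. The density in the cells

Fix a cell $C$ with anchor $h$, threshold $\theta$ and counterweight $q$, and let $J=u^{-1}(Z_C)$. By (F1), $J\subseteq W_C$.

We begin with the assertions of (e) about $\varphi$ and $T$. If $\theta$ is a source, the agents in $J$ have $T>t$. Those that land in $V$ have $T>t+1$. The others have $T=t+1\le H$, so by (8) their weight is the value of $\psi$ where they land. If $\theta$ is not a source, it is a test point, and the agents in $J$ have $\varphi=1$. In this case $Z_C$ misses $V$ and $\psi=1$ on $Z_C$, as required.

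It remains to bound the derivative of $\log g^+$. For $x\in J$, let $x^*=x-(\theta-h)$. This is the endpoint of $(x-1,x+1)$ that lies in $B_h$. Let $r$ be the mass of the part of $B_h$ seen by $x$, and let $M=\mu(B_q)$. The point $x$ sees all of $B_q$. By (b), (9) and (10), the mass it sees outside these two blocks is $O(\tau^{3/2})M$. Therefore

$$
u(x)=\frac{rh+Mq}{r+M}+O(\tau_0). \tag{14}
$$

Now $|h-q|<2$, and $u(x)$ is at least $2\varepsilon$ from every site. Both $r/(r+M)$ and $M/(r+M)$ are thus at least $\varepsilon/2$, which gives

$$
\frac{\varepsilon M}2\le r\le\frac{2M}\varepsilon,\qquad N(x)\le\frac{3M}\varepsilon. \tag{15}
$$

Let $\Lambda$ be the layer of $C$ at time $t$ if the gap is long, and the core of $B_h$ if it is short. We claim that $x^*\in\Lambda$.

*Long gap.* Write $q=s_j$, so that $m_{t-j}\le M\le2m_{t-j}$. By (15),

$$
j\eta\,m_{t-j}<r<Q\,m_{t-j}.
$$

By (c), $x$ sees some but not all of $\Lambda$, which proves the claim.

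*Short gap.* The fraction in (14) is a $(2/M)$-Lipschitz function of $r$. At $r=\mu(B_h)$ it is within $O(\tau_0)$ of the barycenter, which is a site. Hence $\mu(B_h)-r\ge\varepsilon M/2$. Together with (15), this shows that $B_h$ has mass greater than $2\kappa$ on each side of $x^*$. By (a) and (d), it has mass at most $\kappa+O(\tau_0^4)$ on each side of the core. This proves the claim.

We can now apply Lemma 2 on $J$. One of the intervals $J\pm1$ lies in $\Lambda$. The other lies within $O(\tau_0)$ of the test point $2\theta-h$, which is more than $6\varepsilon$ beyond $q$. The point $u(x)$ lies between $h$ and $q$ and is at least $2\varepsilon$ from both, so it is at least $\varepsilon$ from $x\pm1$. We may therefore take $\ell=\lambda+\Delta(\Lambda)/|\Lambda|$. Since $g^+\circ u=g/u'$ and $\log g$ is $\lambda$-Lipschitz on $W_C$, we obtain

$$
\big|(\log g^+)'(u(x))\big|\le\frac2\varepsilon+\frac{2\lambda+2/\varepsilon}{u'(x)}+\frac{\Delta(\Lambda)}{|\Lambda|\,u'(x)}. \tag{16}
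$$

By (3) and (15),

$$
u'(x)\ \ge\ \frac{\varepsilon f(x^*)}{N(x)}\ \ge\ \frac{\varepsilon^2e^{-\Delta(\Lambda)}\mu(\Lambda)}{3M\,|\Lambda|}.
$$

In both cases $\Delta(\Lambda)$ and $M/\mu(\Lambda)$ are bounded, so $1/u'=O(|\Lambda|)=O(\tau^2)$. The second term of (16) is thus at most 1. In a long gap, the third term is at most $6\bar Re^{\bar R}/(\varepsilon^2Q)=1$. In a short gap it is $O(\tau_0)$ by (d), and so again at most 1.

The right-hand side of (16) is therefore at most $2/\varepsilon+2=\lambda$. This proves (e) at time $t+1$ and completes the induction. ∎
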